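\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}
\def\eps{\varepsilon}
\def\Nishio{\mathop{\mathrm{Nishio}}}

\begin{document}
\title{Solving Sudoku in Time Subexponential in the Number of Clues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a randomized algorithm that solves an $n\times n$ Sudoku puzzle with square blocks and $m$ clues in time $2^{o(m)}+n^{O(1)}$. Earlier bounds were subexponential only in the number of cells. The algorithm rests on a completion theorem: a puzzle is solvable exactly when $O(m)$ more entries can make each of its rows, columns, blocks, and related zones either full or nearly empty. We also prove that, for large $n$, the fewest non-conflicting clues that can make such a puzzle unsolvable is $2\sqrt n-1$.
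\end{abstract}

\section{Introduction}

A Sudoku puzzle of order $n=k^2$ is an $n\times n$ array, divided into $k\times k$ blocks, in which $m$ of the cells hold \emph{clues}, digits between $1$ and $n$. To solve it is to fill the other cells without repeating a digit in any row, column, or block, or to report that this cannot be done. We assume that the clues themselves contain no such repetition, but not that a solution exists or is unique. A puzzle generator that adds clues one at a time meets the problem in this form.

The problem is NP-hard~\cite{YS}. Eppstein~\cite{Epp} gave an algorithm for its single-digit subproblems, known as \emph{Nishio}, and closed by asking for the worst-case time needed for a whole puzzle, and in particular whether $2^{o(n^2)}$ is achievable. That bound is now available. Building on the recent refutations of the Exponential Time Hypothesis, Koana, Kumabe, and Nederlof~\cite{KKN} solve set cover with $N$ elements and sets of bounded size in time $2^{O(N\log\log N/\sqrt{\log N})}$, and Sudoku is an instance with $N=4n^2$. Algorithms of this kind pay for every empty cell. The same is true of the $O(n^2\,2^{n^2-m})$ bound discussed by Eppstein and Zhang~\cite{EZ}. Yet a grid with no clues is easy to fill, so one may hope to pay only for the clues.

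To do so we must be able to recognize that a mostly empty grid can be finished. For Latin squares, which have no blocks, there are classical results of this type. Any $n-1$ non-conflicting entries can be completed~\cite{Sme}, as can any partial square that uses each row, column, and symbol a small enough fraction of the time~\cite{CH,Bar,BKLOT}. For Sudoku, completion is understood for certain filled rectangles~\cite{CHV,MM}, and Dukes and Nimegeers~\cite{DN} showed that puzzles that are sparse everywhere have \emph{fractional} completions. But a puzzle with few clues need not be sparse everywhere.

Our main result is a randomized algorithm with running time
$$2^{O(m\log\log m/\sqrt{\log m})}+n^{O(1)}.$$
This matches the bound from~\cite{KKN} when $m=\Theta(n^2)$ and improves it whenever $m=o(n^2)$. We know of no earlier bound that is even single-exponential in~$m$. The algorithm searches, using two results from~\cite{KKN}, for $O(m)$ entries that leave every part of the puzzle either full or nearly empty. We prove that such entries exist in every solvable puzzle, and that they can always be completed in expected polynomial time. As a special case, the fractional completions of~\cite{DN} can be replaced by actual ones, for square blocks and a much smaller density. We also obtain conditions under which Nishio makes every valid deduction about its digit, and an exact Sudoku analogue of the $n-1$ bound for large grids. All of these results are asymptotic; they say nothing new about $9\times 9$ puzzles.

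Several ideas in the proof are borrowed. Repairing a fixed square by small trades goes back to Chetwynd and H\"aggkvist~\cite{CH} and Bartlett~\cite{Bar}. The plan of first allowing negative entries, and then exchanging them for ones that a template can absorb, is Keevash's~\cite{Kee1}. Hatami and Qian~\cite{HQ} fill the crowded lines of a Latin square before applying a decomposition theorem. Sudoku has been treated as a hypergraph decomposition problem in order to count grids~\cite{Kee2} and to study how many clues a unique solution requires~\cite{Clues}. That machinery may well also yield the existence part of our completion theorem; our proof is direct and does not use it.

\section{Zones}

A \emph{band} is a horizontal line of $k$ blocks and a \emph{stack} is a vertical one. An \emph{entry} is a tuple $(i,r,j,c,d)$ consisting of a band $i$, a row $r$ of that band, a stack $j$, a column $c$ of that stack, and a digit $d$. We call the four sets of coordinates
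$$\mathsf X=\{i,r,j,c\},\qquad \mathsf R=\{i,r,d\},\qquad \mathsf C=\{j,c,d\},\qquad \mathsf B=\{i,j,d\}$$
\emph{types}. The projections of an entry $e$ onto the types are its four \emph{demands}: $e$ fills a cell, and it supplies a digit to a row, a column, and a block. Let $\partial e$ be the formal sum of these demands, and extend $\partial$ linearly. A multiset of entries is a solution if and only if it meets every demand exactly once. It is a \emph{partial solution} if it meets every demand at most once.

A \emph{pattern} is an intersection of two or more types, and a \emph{zone} is a choice of values for the coordinates of a pattern. There are nine patterns. Their zones are the whole grid ($\emptyset$), the bands ($i$), stacks ($j$), digits ($d$), rows ($ir$), columns ($jc$), blocks ($ij$), \emph{band-digits} ($id$), and \emph{stack-digits} ($jd$). An entry, demand, or zone \emph{lies in} a zone $Z$ if it has the coordinates of $Z$, with the same values. Every solution has the same number $|Z|\ge k$ of entries in $Z$. For each type containing the pattern of $Z$, exactly $|Z|$ demands of that type lie in $Z$.

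\begin{definition}
The \emph{density} of a partial solution $P$ in a zone $Z$ is its number of entries in $Z$, divided by $|Z|$. A zone of density one is \emph{full}. We say that $P$ is \emph{$\eps$-closed} if every zone either is full or has density at most $\eps$.
\end{definition}

All demands in a full zone are met, so every zone that lies in a full zone is itself full. The following theorem is proved in Sections~\ref{sec:template} and~\ref{sec:completion}.

\begin{theorem}
\label{thm:complete}
There is a constant $\eps\in(0,1/10]$ such that, for every $k$, every $\eps$-closed partial solution extends to a solution. The extension can be found by a randomized algorithm in expected time $n^{O(1)}$.
\end{theorem}

\section{Closure}

To make a solvable puzzle closed, one might repeatedly copy its dense zones from a solution. This process threatens to cascade, because filling columns can overload band-digits and filling band-digits can overload columns. We instead stop after two rounds and repair the overloaded lines by departing from the solution.

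\begin{lemma}
\label{lem:closure}
Fix $\eps\in(0,1/10]$. The $m$ clues of any solvable puzzle are contained in an $\eps$-closed partial solution with $O(m)$ entries.
\end{lemma}

\begin{proof}
Let $P_0$ be the clues, $L$ a solution, and $\eta=\eps/10$. If $m=0$ we use $P_0$, and if $m\ge\eta^6n^2/21$ we use $L$. Assume neither holds, so that in particular $1/n<\eta$.

Call a row or column \emph{heavy} if $P_0$ has density greater than $\eta$ in it. Form $P_1$ from $P_0$ by filling these lines from $L$; then $|P_1|\le 3m/\eta$. Next, call a block, band-digit, or stack-digit heavy if $P_1$ has density greater than $\eta$ in it, and call a band, stack, or digit heavy if $P_1$ has density greater than $\eta^3$ in it. Form $P_2$ from $P_1$ by filling these zones from $L$. Then $|P_2|\le 21m/\eta^4\le\eta^2n^2$.

It follows that at most an $\eta^2$ fraction of the zones of each pattern are heavy. By Markov's inequality, the same fraction bounds the heavy blocks, the heavy band-digits, and the heavy stack-digits among those lying in any one non-heavy band, stack, or digit.

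Call a zone \emph{light} if it lies in no heavy zone; all other zones are full. Each family listed below divides the entries of $L$ in the given light zone into equal parts, so its heavy members add at most $\eta^2$ to the density that $P_1$ has there.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}c}
light zone & families that can contribute & density of $P_2$\\ \hline
band & its blocks, its band-digits, stacks, digits, stack-digits & $\le6\eta^2$\\
digit & its band-digits, its stack-digits, bands, stacks, blocks & $\le6\eta^2$\\
block & band-digits of its band, stack-digits of its stack, digits & $\le4\eta$\\
band-digit & blocks of its band, stack-digits of its digit, stacks & $\le4\eta$
\end{tabular}
\end{center}
Stacks and stack-digits are symmetric to bands and band-digits, so only the light rows and columns remain.

Call an entry of $P_2\setminus P_1$ \emph{loose} if its band-digit is the only heavy zone containing it. In a light column the entries that are not loose have density at most $6\eta$. Indeed, the clues contribute at most $\eta$, and heavy rows, bands, digits, blocks, and stack-digits contribute at most $\eta^2$ each.

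Suppose a light column has density greater than $10\eta$. Then it has more than $4\eta n$ loose entries. Its stack $j$ is light, so at most $12\eta^2n$ rows have $k/2$ or more filled cells in that stack. Hence the column has a loose entry, say with digit $d$, whose row has more than $k/2$ empty cells in stack $j$. The stack-digit $(j,d)$ is light, so at most $4\eta k$ columns of the stack contain $d$. At most $6\eta k$ of its columns have density greater than $\eta$. We may therefore slide the entry along its row, within its block, to an empty cell in a column that lacks $d$ and has density at most $\eta$.

This move keeps a partial solution and changes no densities except those of the two columns. The receiving column ends with density at most $2\eta$. Repeating the move brings every light column down to density at most $10\eta=\eps$. We then treat the rows symmetrically, by moves that change only the densities of rows.
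\end{proof}

\section{Template}
\label{sec:template}

We will complete a closed partial solution by modifying one fixed grid, built from a Latin square that has many small trades. In this section and the next, $k$ is sufficiently large in terms of $\eps$, and the constants in $O$-notation do not depend on~$\eps$.

A \emph{triple} is an element of $[k]^3$. Its three \emph{sides} are its projections onto two coordinates, and $\delta$ maps a triple to the formal sum of its sides. A Latin square is a set $A$ of triples containing each side once. A \emph{line} of $A$ consists of the $k$ triples with a given value in a given coordinate. A set $U\subseteq A$ \emph{releases} a triple $\alpha$ if $\delta U=\delta U'$ for some multiset $U'$ of triples that contains $\alpha$.

The \emph{neighbors} of $\alpha=(x,y,z)$ are the triples $(x_0,y,z)$, $(x,y_0,z)$, $(x,y,z_0)$ of $A$ that contain its sides, and its \emph{opposite} is $(x_0,y_0,z_0)$. We associate with $\alpha$ ten distributions on $A$, its \emph{probes}. These are the point masses on its three neighbors, the uniform distributions on the six lines given by $x,x_0,y,y_0,z,z_0$, and the uniform distribution on $A$. Let $\nu_\alpha$ be their average.

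\begin{lemma}
\label{lem:release}
One can construct in polynomial time a Latin square $A$ of order $k$ and a randomized polynomial-time procedure with the following behavior. Given $\alpha\notin A$, the procedure fails with probability $O(1/k)$, and otherwise returns a set $U$ of $O(1)$ triples that releases $\alpha$. Each $t\in A$ is returned with probability $O(\nu_\alpha(t))$.
\end{lemma}

\begin{proof}
Let $h=\lfloor k/4\rfloor$, and take the dihedral group on $\mathbb Z_{2h}\times\mathbb Z_2$ with product $(a,s)(b,s')=(a+(-1)^sb,s+s')$. We call $s$ the \emph{parity} of $(a,s)$; odd elements have order two. The table $\{(x,y,xy)\}$ has a transversal, formed by the pairs $(x,y)$ equal to
\begin{gather*}
((a,0),(a,0)),\qquad ((a+h,0),(a+h,1)),\\
((a,1),(-1-a,0)),\qquad ((a+h,1),(h-1-a,1))
\end{gather*}
for $0\le a<h$. Multiplying $y$ on the right by fixed elements gives disjoint transversals. Assign one to each of $k-4h\le3$ new values $\infty$, and replace each of its triples $(x,y,z)$ by $(\infty,y,z)$, $(x,\infty,z)$, and $(x,y,\infty)$. Adding a Latin square on the new values gives a square $A$ that differs from the table in $O(k)$ triples.

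The procedure keeps a list of \emph{pending} triples, initially just $\alpha$. To \emph{expand} a pending triple $(x,y,z)$ at its first coordinate, choose a random $(x,y_1,z_1)\in A$ and then a random value $x'$. Add
$$(x,y,z_0),\quad (x,y_0,z),\quad (x,y_1,z_1)$$
to $U$, and replace the pending triple by its \emph{children}
$$(x',y,z),\quad (x',y_0,z_1),\quad (x',y_1,z_0).$$
Exchanging $x$ and $x'$ in these six triples preserves the sum of their sides and produces $(x,y,z)$. It therefore suffices to release the children, provided that no triple is added to $U$ twice. Expansion at the other coordinates is symmetric.

Call the three coordinates of $\alpha$ \emph{fixed}, and expand at fixed coordinates, with uniform choices, as long as possible. In the children displayed above, $y$ and $z_0$ are fixed if $y$ was, $z$ and $y_0$ are fixed if $z$ was, and nothing else is fixed. Each child has fewer fixed coordinates than its parent, so this stage has bounded length. The unfixed coordinates of each pending triple are independent and uniform. Its fixed values are coordinates of neighbors of $\alpha$, and if it has two of them they form a side of $\alpha$. So each triple added to $U$ in this stage is distributed as a probe of $\alpha$.

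Each pending triple $(x,y,z)$ is now uniform in $[k]^3$. From here on we fail if we meet a value outside the group, or need a triple on which $A$ and the table differ. If $x^{-1}zy^{-1}$ is even, expand once more at the first coordinate, choosing $y_1$ uniformly with the parity of $y$, and $x'$ uniformly with the parity opposite to that of $x$. For all three children the corresponding product is odd. Finally, for each pending triple, $g=x^{-1}zy^{-1}$ has order two, so its opposite $(xg,gy,xy)$ belongs to the table. We add its three neighbors and its opposite to $U$. These have the same sides as $(x,y,z)$, $(x,y_0,z_0)$, $(x_0,y,z_0)$, $(x_0,y_0,z)$, and so they release it. Each triple needed in this stage takes any given value with probability $O(1/k^2)$. Hence this stage fails with probability $O(1/k)$, and the bound $O(\nu_\alpha(t))$ holds.

We also fail if $U$ contains a repetition. To bound the chance of this, follow the list made up of $U$, the neighbors of the pending triples, and the opposites of the pending triples other than the initial one. It starts without repetitions because $\alpha\notin A$, and it ends by containing all of $U$. If it has no repetitions before an expansion, then $y\ne y_0$ and $z\ne z_0$. Each of $y_1,z_1,x'$ takes any value with probability $O(1/k)$ given the earlier expansions, and for $x'$ this remains true given $y_1$. The expansion creates three groups of new members, and the following statements hold with probability $1-O(1/k)$.
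\begin{itemize}
\item The triple $(x,y_1,z_1)$ and the triples of $A$ on the sides $(y_0,z_1)$ and $(y_1,z_0)$ differ from each other and from the old members, by the choice of $y_1$.
\item The six new neighbors containing $x'$ differ from all of these by the choice of $x'$. They differ from each other because $y,y_0,y_1$ are distinct, $z,z_0,z_1$ are distinct, and at most nine values of $x'$ form a triple of $A$ with one value from each list.
\item The second coordinates of the three new opposites are distinct, and each is a one-to-one function of $x'$. This separates them from each other and from every member determined before $x'$. Their first coordinates are determined before $x'$, which separates them from the six neighbors.
\end{itemize}
Summing over the $O(1)$ expansions completes the proof.
\end{proof}

A \emph{labeling} numbers the rows of each band and the columns of each stack from $1$ to $k$, and identifies the digits with pairs $(d_1,d_2)\in[k]^2$. Bands and stacks keep their natural numbers. An entry then becomes a pair of triples
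$$\alpha=(r,j,d_1),\qquad \beta=(c,i,d_2).$$
Its demands are the pairs of sides $(r,j)\times(c,i)$, $(r,d_1)\times(i,d_2)$, $(j,d_1)\times(c,d_2)$, and $(j,d_1)\times(i,d_2)$. Consequently $T=A\times A$ is a solution of the empty puzzle, which we call the \emph{template}. Also, $\partial(\alpha,\beta)$ is bilinear in $\delta\alpha$ and $\delta\beta$. So if $U$ releases $\alpha$ and $V$ releases $\beta$, then
\begin{equation}
\label{eq:release}
\partial(U\times V)=\partial(\alpha,\beta)+\partial Q
\end{equation}
for some multiset $Q$ of entries.

In a uniformly random entry of a zone, the label coordinates that the zone does not fix are independent and uniform. A zone fixes at most one coordinate of $\alpha$, except that a stack-digit fixes the last two. The same holds for $\beta$, with band-digits as the exception.

Given a partial solution $P$, call an entry of $T$ \emph{blocked} if it shares a demand with an entry of $P$.

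\begin{lemma}
\label{lem:label}
Let $P$ be $\eps$-closed. With probability $1-o(1)$, a uniformly random labeling has the following property for every zone $Z$ that is not full. Let $(\alpha,\beta)$ be a uniformly random entry in $Z$, and draw $t\in T$ from the product of any specified probe of $\alpha$ and any specified probe of $\beta$. Then $t$ is blocked with probability at most $16\eps$. In particular, $Z$ contains at most $16\eps|Z|$ blocked entries.
\end{lemma}

\begin{proof}
Fix $Z$, two probes, and a type $\tau$. Condition on the labels of the row, column, or digit of $Z$, if it has one. The distribution of the labels of $t$ is now determined, and its two triples are independent. From the definition of the probes, each of its six coordinates is either uniform or constantly equal to a value fixed by $Z$. The only exceptions are that the row number may be constant when $Z$ is a stack-digit, and the column number may be constant when $Z$ is a band-digit. In the first case the band is uniform, and in the second the stack is.

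Thus the band and stack of $t$ are independent, and each is uniform or is that of $Z$. Regard the label of a row as including its band, and the label of a column as including its stack. Then each of the row, column, and digit of $t$ either is always that of $Z$, or has any given label with probability at most $1/k$. The coordinates that always agree with $Z$ define a zone $Z'$ containing $Z$.

Let $q$ be the probability, as a function of the labeling, that $P$ meets the $\tau$-demand of $t$. Put $\ell=\lceil\sqrt k\rceil$. Draw $\ell$ independent samples of $t$ in turn, revealing only the actual rows, columns, and digits that carry their labels. Given the earlier samples, the nonconstant labels of the next one are all unrevealed with probability $1-O(\ell/k)$. They then name independent uniform choices among the unrevealed rows of its band, columns of its stack, and digits. So the next sample is within total variation distance $O(\ell/k)$ of a uniform entry in $Z'$.

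The $\tau$-demand of such an entry is uniform in the zone obtained by restricting $Z'$ to $\tau$. That zone contains $Z$, so it is not full and has density at most $\eps$. Therefore $\mathrm E[q^\ell]\le(\eps+O(\ell/k))^\ell\le(2\eps)^\ell$, and $\Pr[q>4\eps]\le2^{-\ell}$. A union bound over the $O(k^3)$ choices of zone, probes, and type proves the first claim.

For the second, take a type containing the pattern of $Z$. The template entry that meets the demand of this type of $(\alpha,\beta)$ is a product of two neighbors, and it is uniform among the template entries in $Z$.
\end{proof}

\section{Completion}
\label{sec:completion}

If we delete the blocked entries from $T$ and insert $P$, some demands are left unmet. We first meet them using both positive and negative entries, and then cancel each negative entry by equation~\eqref{eq:release}. The negative entries must stay out of the full zones, where no template entries remain, and they must be random enough for their trades to be disjoint.

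We postpone all random choices by using \emph{formal entries}, in which any coordinate may be a \emph{variable} in place of an actual value. Each row variable is attached to one band, actual or variable, and appears only with that band. Likewise each column variable is attached to one stack. Demands, zones, and $\partial$ are defined as before. We view an integer combination $J$ of demands as a collection of positive and negative \emph{units}. The \emph{load} $\|J\|_Z$ is the number of its units that lie in $Z$.

\begin{lemma}
\label{lem:signed}
Let $J$ be the image under $\partial$ of an integer combination of actual entries. Then $J=\partial\Phi$ for a signed multiset $\Phi$ of formal entries such that each actual zone $Z$ contains $O(\|J\|_Z)$ of them and each variable appears in $O(1)$ of them.
\end{lemma}

\begin{proof}
We reduce $J$ to zero in four rounds, each of which adds signed entries to $\Phi$ and subtracts their demands from $J$. In each round, every new variable is used $O(1)$ times, and every zone without a new variable receives a number of entries at most proportional to its current load. Every variable names a zone, so the stated bounds follow. At all times $J$ is in the image of $\partial$. Hence, within any zone, its coefficients have the same sum for each type that contains the zone's pattern.

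First, cancel each unit of type $\mathsf B$ by an entry of the same sign that uses a new row variable and a new column variable.

Second, the units of type $\mathsf R$ now sum to zero in each band-digit, so they form pairs $(i,r,d)-(i,r',d)$. Cancel each pair by $(i,r,j,c,d)-(i,r',j,c,d)$, with new variables $j$ and $c$. This creates only units of type $\mathsf X$. Third, cancel the units of type $\mathsf C$ symmetrically.

In the fourth round only cells remain, and they sum to zero in every row, column, and block. Write $[r,c]$ for a cell. Pair the units within each block, and split each pair as
$$[r,c]-[r',c']=\bigl([r,c]-[r',c]\bigr)+\bigl([r',c]-[r',c']\bigr).$$
We describe how to cancel the first terms; the second terms are symmetric. Write $D(r,r';c)=[r,c]-[r',c]$. For rows $r,r'$ of one band and any columns $c_1,c_2$, the difference
\begin{equation}
\label{eq:shift}
D(r,r';c_1)-D(r,r';c_2)
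\end{equation}
is the image under $\partial$ of four signed entries that put one new digit variable in its four cells.

Regard each first term $D(r,r';c)$ as an arc from $r'$ to $r$. Because the row sums vanish, these arcs decompose into directed cycles, each within one band. A loop is zero, and a cycle of length two has the form~\eqref{eq:shift}. Draw any longer cycle as a polygon and triangulate it by a zigzag, so that each vertex is in at most three triangles. Give each triangle a new column variable in a new stack variable. In that column, the three terms $D$ around the triangle sum to zero. Subtracting these sums expresses the cycle as a sum of differences~\eqref{eq:shift}, one for each edge of the polygon and one for each diagonal.

Each triangle, vertex, and polygon edge takes part in $O(1)$ of these differences. Every old zone that receives one of their entries contains a unit from which an incident arc was formed. This gives the required bounds for the last round.
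\end{proof}

\begin{lemma}
\label{lem:separate}
If $J$ in Lemma~\ref{lem:signed} has no negative units, we may also require that
\begin{enumerate}
\item[(a)] the actual coordinates of each negative entry form a zone, its \emph{anchor}, and
\item[(b)] the coordinates on which any two negative entries agree are contained in a pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{cube} is a family of sixteen formal entries $e_S$, indexed by sets $S$ of types, in which $e_S$ and $e_{S'}$ agree on exactly those coordinates that belong to every type in $S\mathbin\triangle S'$. Entries whose indices differ in one type share their demand of that type, so $\sum_S(-1)^{|S|}\partial e_S=0$. Two entries of a cube with the same sign in this sum agree on exactly a pattern.

Take $\Phi$ from Lemma~\ref{lem:signed}, and call its values and variables \emph{original}. Since $J\ge0$, we can pair each occurrence of a demand in a negative entry with its own occurrence of the same demand in a positive entry.

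For each entry $e$, build a \emph{first cube} with $e_\emptyset=e$, using new variables wherever possible. Replace $e$ by $\sum_{S\ne\emptyset}(-1)^{|S|+1}e_S$. The $\tau$-demand of $e$ is now carried by $e_{\{\tau\}}$, which has the same sign as $e$. So each pair of $\tau$-demands gives a positive entry $g$ and a negative entry $g'$ that agree on exactly $\tau$. Build a \emph{second cube} with $f_\emptyset=g$ and $f_{\{\tau\}}=g'$, again using new variables wherever possible. Replace $g-g'$ by the other fourteen entries $f_S$, with signs $(-1)^{|S|+1}$. These replacements preserve $\partial\Phi$.

The \emph{parent} of such an $f_S$ is $g$ if $\tau\notin S$, and $g'$ otherwise. The entry $f_S$ agrees with its parent on the intersection of the types in $S\setminus\{\tau\}$, and its other coordinates are new. If $S\setminus\{\tau\}$ is a single type, then $f_S$ has the same sign as its parent. A surviving entry of a first cube is its own parent.

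Every negative $e_{\{\tau\}}$ has been replaced. The original coordinates of a remaining negative entry are thus the intersection of two or more types: those in $S$ for $e_S$, and those in $S\cup\{\tau\}$ for $f_S$. The actual ones among them again form a pattern, because an actual row or column has an actual band or stack. This proves~(a). Each new entry takes all of its original coordinates from one old entry, and each old entry gives rise to $O(1)$ new ones, so the bounds of Lemma~\ref{lem:signed} persist.

For~(b), it remains to consider negative entries $u$ and $v$ from different cubes. Whatever they share, they share with both parents. We are done if either of them agrees with its parent on only a pattern. Otherwise both parents are negative, and they are distinct. If the parents belong to one first cube, they agree on only a pattern. If not, $u$ and $v$ can agree only on the original coordinates of $u$, which form a pattern.
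\end{proof}

We use the algorithmic local lemma of Moser and Tardos~\cite{MT} in the following form. Let finitely many bad events be determined by independent random choices. Suppose that, for each event, the events sharing a choice with it (itself included) have total probability at most $1/4$. Then resampling finds an outcome that avoids all of them, in an expected number of steps no larger than the number of events.

\begin{proof}[of Theorem~\ref{thm:complete}]
Let $P$ be $\eps$-closed. Choose a labeling as in Lemma~\ref{lem:label}; its property can be tested in polynomial time. Let $T_0$ be the set of blocked entries and $J=\partial T_0-\partial P$. Then $J\ge0$. Its load is zero in every full zone and at most $64\eps|Z|$ in every other zone $Z$. Lemma~\ref{lem:separate} gives $J=\partial\Phi^+-\partial\Phi^-$, where no entry of $\Phi^-$ is anchored at a full zone and $O(\eps|Z|)$ are anchored at any other zone $Z$.

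Give every variable an independent uniform label. Each $e\in\Phi^-$ becomes a uniformly random entry $(\alpha,\beta)$ in its anchor. Run Lemma~\ref{lem:release} on $\alpha$ and on $\beta$, with fresh randomness, and let $W_e=U\times V$ be the product of the two results. We say that $e$ fails, and put $W_e=\emptyset$, if $\alpha\in A$, $\beta\in A$, or either run fails. There are three kinds of bad event.

The first is that $e$ fails or $W_e$ contains a blocked entry. Each of $\alpha$ and $\beta$ has a free coordinate, so Lemmas~\ref{lem:release} and~\ref{lem:label} bound its probability by $O(\eps+1/k)=O(\eps)$.

The second is that $W_e$ meets $W_{e'}$, where $e$ and $e'$ share no variable, so that these two sets are independent. The average of $\nu_\alpha$ over all triples $\alpha$ is uniform on $A$. So for a uniformly random entry, the product $U\times V$ contains a given $t\in T$ with probability $O(k^{-4})$. The zones of one pattern divide the entries evenly, and their sizes $|Z|$ sum to $k^4$. It follows that $\sum_{e'}\Pr[t\in W_{e'}]=O(\eps)$ for every $t$. Since $|W_e|=O(1)$, the events of this kind that involve a given $e$ have total probability $O(\eps)$.

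The third is that $W_e$ meets $W_{e'}$, where $e=(\alpha,\beta)$ and $e'=(\alpha',\beta')$ share a variable. A given $e$ is in $O(1)$ such pairs, and we show that each has probability $O(1/k)$. Say that a label coordinate is \emph{tied} if $e$ and $e'$ have the same variable or the same constant there. An untied coordinate receives equal labels with probability at most $1/k$.

We claim that $\alpha$ and $\beta$ cannot both have two tied coordinates. Suppose they do. If two distinct actual rows had the same number, their bands would differ, and by~(a) all other coordinates would be variables. The two ties in $\beta$ would then make $e$ and $e'$ agree on $\{j,c,d\}$, contrary to~(b). Columns are symmetric. If two distinct actual digits had the same $d_1$, the ties in $\beta$ would make $e$ and $e'$ agree on $\{i,j,c\}$, again contrary to~(b); $d_2$ is symmetric. So all ties come from coordinates on which $e$ and $e'$ agree. But no pattern contains both two of $r,j,d$ and two of $c,i,d$. This proves the claim.

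By symmetry, assume that $\alpha$ has at most one tie. Then $\alpha$ and $\alpha'$ share a side with probability $O(1/k)$. They could also have a common neighbor through sides in different positions, say $(x,y)$ and $(x',z')$; this requires $x=x'$ and $(x,y,z')\in A$. By~(a), only the last two coordinates of a triple can both be constant, so one of these four coordinates is a variable, and the probability is at most $1/k$. When there is no common neighbor, $\sum_t\nu_\alpha(t)\nu_{\alpha'}(t)=O(1/k)$, so the sets releasing $\alpha$ and $\alpha'$ meet with probability $O(1/k)$. If they are disjoint, so are $W_e$ and $W_{e'}$.

Altogether, the bad events involving one entry have total probability $O(\eps)$. The choices underlying one event affect $O(1)$ entries. So for small enough $\eps$ the local lemma applies, and we obtain disjoint sets $W_e\subseteq T\setminus T_0$. By equation~\eqref{eq:release}, $\partial W_e=\partial e+\partial Q_e$ for multisets $Q_e$. The identity $J=\partial\Phi^+-\partial\Phi^-$ survives the substitution of labels for variables. Hence
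$$L=P+\Phi^++\sum_eQ_e+\Bigl(T-T_0-\sum_eW_e\Bigr)$$
is a multiset of entries with $\partial L=\partial T$. It is therefore a solution, and it contains $P$. All steps take expected polynomial time.

This proves the theorem for some $\eps$ and all $k\ge k_0$. Decreasing $\eps$ preserves that conclusion. Once $\eps\le k_0^{-4}$, a closed partial solution with $k<k_0$ is either empty or complete, and both cases are trivial.
\end{proof}

\section{Algorithm}

From now on $\eps$ is the constant of Theorem~\ref{thm:complete}. By that theorem and Lemma~\ref{lem:closure}, a puzzle is solvable if and only if its clues extend to an $\eps$-closed partial solution of size $O(m)$. Finding one is a set packing problem, for which we use two facts from~\cite{KKN}.

\begin{description}
\item[Sparsification \textnormal{\cite[Lemma~4.1]{KKN}}.] Let $\mathcal F$ be a family of sets of size at most $s$ on $N$ elements, let $\ell\le N/(2s)$, and put $\Delta=(6N/(s\ell))^s$. In time $2^{s\ell}\Delta^{2\ell}(N+|\mathcal F|)^{O(1)}$ one can list at most $\Delta^\ell$ subfamilies, each of at most $2\Delta\ell$ sets, one of which contains a minimum set cover if any cover exists.
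\item[Constraint satisfaction \textnormal{\cite[Theorem~2.2]{KKN}}.] Consider polynomial-time computable constraints on $N$ Boolean variables, whose scopes have size at most $N^{9/10}$ each and $O(N)$ in total. Their satisfiability can be decided in time $2^{O(N/\sqrt{\log N})}$. (This is derived there from the refutations of the Exponential Time Hypothesis by Anthropic and OpenAI.)
\end{description}

The next lemma combines color-coding~\cite{AYZ} with an adaptation of the encoding used for set cover in~\cite{KKN}.

\begin{lemma}
\label{lem:pack}
Fix $s\ge2$. Given a family $\mathcal F$ of $s$-element sets, a set $Y$ of their elements, and an integer $p$, a randomized algorithm finds $p$ disjoint members of $\mathcal F$ that cover $Y$, with probability at least $3/4$ if they exist, in time $2^{O(p\log\log p/\sqrt{\log p})}|\mathcal F|^{O(1)}$.
\end{lemma}

\begin{proof}
We may assume that $p$ is large and $|Y|\le sp$. Map the elements outside $Y$ at random to $M=p\lceil\log p\rceil$ colors, and discard the sets that shrink. A solution of the new instance lifts to a solution of the old one. A given old solution survives with probability at least $(1-sp/M)^{sp}=2^{-O(p/\log p)}$, so $2^{O(p/\log p)}$ trials suffice.

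There are now $N_0=M+|Y|$ elements. Temporarily add $N_0-sp$ groups of $s-1$ new elements, and add a set for each union of one group with one color. All sets have size $s$, so if an exact cover exists then every minimum cover is exact. An exact cover uses one added set per group, and its other $p$ sets solve our problem. Conversely, every solution extends to an exact cover. Sparsify with $\ell=\lceil p/\log p\rceil$, so that $\Delta=\log^{O(1)}p$, and remove the added sets and elements. In time $2^{O(p\log\log p/\log p)}$ we obtain instances with $p\log^{O(1)}p$ sets each, one of which is solvable if the colored instance is.

In each of these, divide the sets into $g=\lceil p^{1/4}\rceil$ nearly equal classes, and divide the elements likewise. Let $E_{ab}$ count the incidences between sets of class $a$ and elements of class $b$. Guess how many of them, $\mu_{ab}\le E_{ab}$, the solution uses. We require these numbers to sum to $sp$, and $\sum_a\mu_{ab}$ to be at most the size of class $b$. There are $2^{O(\sqrt p\log p)}$ guesses. For each pair of classes, encode the used incidences by their rank among the $\binom{E_{ab}}{\mu_{ab}}$ possibilities. The total number of bits is at most
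$$g^2+\log_2\binom{\sum E_{ab}}{sp}=O(p\log\log p),$$
and we pad it to at least $p$.

One constraint for each class of sets checks that its ranks are valid and that each of its sets uses all or none of its incidences. One constraint for each class of elements checks that each element is used at most once, and exactly once if it belongs to $Y$. Every bit is in at most two scopes, and every scope has $p^{3/4}\log^{O(1)}p$ bits. So the constraint satisfaction algorithm decides the instance in the stated time, and we recover a solution by fixing the bits one at a time.
\end{proof}

\begin{theorem}
A randomized algorithm, given an $n\times n$ Sudoku puzzle with square blocks and $m$ clues, runs in time $2^{O(m\log\log m/\sqrt{\log m})}+n^{O(1)}$ and finds a solution with probability at least $1/2$ if one exists.
\end{theorem}

\begin{proof}
If $m\le\eps k$, the clues are already $\eps$-closed. Otherwise $n=O(m^2)$, so factors polynomial in $n$ are absorbed by the exponential term, and we search for the partial solution of Lemma~\ref{lem:closure}.

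Guess its size $p=O(m)$ and its set of full zones. Each entry lies in nine zones and each full zone has at least $k$ entries, so at most $9p/k$ of the $O(k^3)$ zones are full. Since $m\le k^4$, the number of guesses is $2^{O(m\log k/k)}\le2^{O(m/\log m)}$.

Give each guessed zone $Z$ a supply of $|Z|$ tokens, and give every other zone $\lfloor\eps|Z|\rfloor$ tokens. For each entry that is a clue or occupies an empty cell, put into $\mathcal F$ all $13$-element sets consisting of its four demands and one token from each of its nine zones. This family has polynomial size. Let $Y$ consist of the cells of the clues and the tokens of the guessed zones. Then $p$ disjoint sets cover $Y$ if and only if there is a partial solution of size $p$ that contains the clues, fills the guessed zones, and has density at most $\eps$ in the others. We search for such sets by Lemma~\ref{lem:pack}.

In either case we finish by Theorem~\ref{thm:complete}, stopping its algorithm after four times its expected time bound. The probability of success is at least $(3/4)^2>1/2$.
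\end{proof}

\section{Nishio}

Theorem~\ref{thm:complete} also tells us when it is enough to reason about a few digits. Following~\cite{Epp}, a \emph{valid placement} is a set of cells meeting each row, column, and block once, and $\Nishio(S)$ is the union of the valid placements contained in $S$. Let $S_d$ consist of the cells with clue $d$, together with the empty cells that share no row, column, or block with them. Call a digit \emph{crowded} if it has more than $\eps k$ clues in some band or stack.

\begin{theorem}
\label{thm:few}
Suppose that no row, column, or block has more than $\eps n/2$ clues, and let $D$ be a set of at most $\eps n/2$ digits that includes all crowded digits. Then any pairwise disjoint valid placements $V_d\subseteq S_d$, for $d\in D$, belong to a common solution of the puzzle.
\end{theorem}

\begin{proof}
Add the placements to the clues. Every row, column, and block has density at most $\eps$, and hence so does every band, every stack, and the grid. A zone that specifies a digit is full if the digit is in $D$, and has density at most $\eps$ otherwise. So Theorem~\ref{thm:complete} applies.
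\end{proof}

When the hypotheses hold with $D=\{d\}$, the set $\Nishio(S_d)$ is exactly the set of cells that hold $d$ in some solution, so no sound rule can eliminate more positions for $d$. For our last result we use the description of a valid placement by independent assignments of columns to blocks and of rows to blocks~\cite{Dahl,Epp}.

\begin{theorem}
For all sufficiently large $k$, every puzzle with $k\times k$ blocks and at most $2k-2$ non-conflicting clues is solvable, and some puzzle with $2k-1$ non-conflicting clues is not.
\end{theorem}

\begin{proof}
For the unsolvable puzzle, place one digit in $k-1$ blocks of a band, in distinct rows. Then fill the remaining row of the remaining block with $k$ other digits.

Now suppose $m\le2k-2$. At most $2/\eps$ digits are crowded, so by Theorem~\ref{thm:few} it suffices to give them disjoint valid placements. We place them one at a time, starting with one that has the most clues. Let the current digit $d$ have $m_d$ clues, of which $a_i$ are in band $i$ and $b_j$ in stack $j$. Call a block \emph{needy} if it has no clue $d$; for a needy block $(i,j)$ we have $a_i+b_j\le m_d$. Call the clues of the other digits not yet placed \emph{obstacles}, and let $w$ be their number.

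In each stack, match the $k-b_j$ needy blocks at random to the columns lacking $d$. Let $h_i$ count the obstacles in band $i$ that lie in the column matched to their block. Summing over the bands with needy blocks,
\begin{equation}
\label{eq:hits}
\mathrm E\sum_i\frac{h_i}{k-a_i}\le\frac{w}{\min\,(k-a_i)(k-b_j)},
\end{equation}
where the minimum is over needy blocks. In each band we must then match the $k-a_i$ needy blocks to the rows lacking $d$, avoiding occupied cells.

For the first digit, $(k-a_i)(k-b_j)\ge2k-a_i-b_j-1\ge2k-1-m_d>w$. So some choice of columns has $h_i<k-a_i$ in each of these bands. The complete bipartite graph between needy blocks and available rows is a disjoint union of $k-a_i$ perfect matchings, and one of them avoids all obstacles.

For a later digit, $m_d\le k-1$ and $w\le2k-2-2m_d$. Since $a_i+b_j\le m_d+1\le k$ for all $i$ and $j$, we may assume, transposing if necessary, that every $a_i\le k/2$. For needy blocks $(k-a_i)(k-b_j)\ge k(k-m_d)$, so the right side of~\eqref{eq:hits} is less than $2/k$, and some choice of columns has every $h_i\le1$. The earlier placements occupy at most $2/\eps$ cells of each row and block. Thus in each band we have a bipartite graph with at least $k/2$ vertices per side, in which every vertex misses at most $1+2/\eps$ edges. For large $k$ it has a perfect matching by Hall's theorem.
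\end{proof}

\section{Conclusions}

We have shown that all the search needed to solve a Sudoku puzzle can be confined to a number of cells proportional to its number of clues. The rest of the grid can then be filled in expected polynomial time, and the search itself takes subexponential time.

Our constant $\eps$ is very small. What is the largest constant for which Theorem~\ref{thm:complete} holds on large grids? Is $2k-1$ the size of the smallest unsolvable puzzle for every $k\ge3$? We have also treated only square blocks. The argument needs both block dimensions to be large, so blocks with two or three rows may require a different idea.

As a function of $m$ alone, our time bound cannot be improved without also improving the best known bound for unrestricted Sudoku. But it may be far from the truth when the clues are few. If $m\le n^{2-\gamma}$ for a constant $\gamma>0$, can the puzzle be solved in time $2^{O(m^{1-\gamma'})}+n^{O(1)}$ for some $\gamma'>0$?

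\end{document}
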